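# A Tight Conditional Lower Bound for the Bounded Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$, $C$ and $M$ be the largest setup, unit contribution and number of copies in a bounded knapsack problem with setups on $n$ items. Dynamic programming solves the problem in $O(n^2\Phi)$ time, where $\Phi=\min\{\max\{A,M\},\,AC,\,MC\}$. We show that the exponent of this bound is optimal whenever $A$, $C$ and $M$ are limited by fixed rational powers of a common parameter, including the case of unit setups. The proof assumes that Max-SAT with $N$ variables and at most $2^{N^{1/11}}$ clauses of unrestricted length cannot be solved exponentially faster than by exhaustive search. It goes through a lower bound for subset sums of unit fractions. For dynamic programming with dominance and linear programming bounds, we obtain the same exponent without any assumption.

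Keywords: knapsack, setups, complexity, lower bounds, unit fractions

## 1 Introduction

A knapsack of capacity $b$ is to be filled from $n$ items. Up to $m_i$ copies of item $i$ may be taken, each of size one and contribution $c_i$. Taking any of them uses a further $a_i$ units for a setup. With nonnegative integer data, the bounded knapsack problem with setups is

$$
\begin{aligned}
(P)\qquad &\text{Maximize } z=\sum_{i=1}^n c_ix_i\\
&\text{subject to } \sum_{i=1}^n (x_i+a_iy_i)\le b,\\
&\qquad 0\le x_i\le m_iy_i,\quad x_i \text{ integer},\quad y_i\in\{0,1\},\qquad i=1,\dots,n.
\end{aligned}
$$

Sural, Van Wassenhove and Potts [15] introduced $P$ with applications in capital budgeting, scheduling and lot sizing, and gave an $O(nb^2)$ recursion for it. They showed that $P$ stays NP-hard when any one of its three sets of parameters is equal to 1, and is solvable in linear time when two sets are constant. McLay and Jacobson [10] give faster recursions and an approximation scheme for a more general model.

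We ask how the difficulty of $P$ varies between these extreme cases. Let $A$, $C$ and $M$ be the largest $a_i$, $c_i$ and $m_i$, each taken to be at least 1. For fixed rationals $\alpha,\gamma,\mu\ge0$, let $P(\alpha,\gamma,\mu)$ be problem $P$ with a parameter $T$ and the restrictions

$$A\le T^\alpha,\qquad C\le T^\gamma,\qquad M\le T^\mu .$$

Our answer is that, up to polynomial factors in $n$, the best exponent of $T$ in the running time is

$$\varphi=\min\{\max\{\alpha,\mu\},\ \alpha+\gamma,\ \mu+\gamma\},$$

provided that the following holds.

**Hypothesis H** *There is no $\delta>0$ for which Max-SAT, with $N$ variables and at most $2^{N^{1/11}}$ clauses of unrestricted length, can be solved in $O(2^{(1-\delta)N})$ time.*

Note that $\varphi=0$ exactly when at least two of $\alpha,\gamma,\mu$ vanish, in agreement with the borderline drawn in [15].

The closest earlier lower bound is due to Abboud, Bringmann, Hermelin and Shabtay [1]. They exclude time $b^{1-\varepsilon}2^{o(n)}$ for Subset Sum with target $b$ under the Strong Exponential Time Hypothesis. Bringmann, Dürr and Węgrzycki [4] prove related bounds for scheduling. That hypothesis concerns clauses of fixed length, for which subexponential algorithms were announced in 2026. These algorithms do not cover clauses of unrestricted length (see [9, 11]), which is why we start from H. For H to hold, it suffices that no single $\delta$ works for CNF satisfiability with polynomially many clauses. The hypothesis on unrestricted formulas discussed in [9, 11] differs from H in treating satisfiability and placing no limit on the number of clauses.

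Hardness of Subset Sum does not by itself give $\varphi$. Its usual encodings in $P$ set $c_i=1$ or $m_i=1$, and yield the exponents $\min\{\alpha,\mu\}$ and $\min\{\alpha,\gamma\}$. For $(\alpha,\gamma,\mu)=(1,1,2)$ or $(2,1,1)$ this is 1, whereas $\varphi=2$. For unit setups it is 0. The NP-hardness proof for unit setups in [15] uses fractional contributions, and clearing their denominators can raise $C$ to about $M^n$. The ordinary bounded knapsack problem behaves differently: there, small weights alone or small profits alone give polynomial time [3].

The difficulty is arithmetical. Problem $P$ behaves like Subset Sum when all items have the same contribution rate $\lambda=c_im_i/(m_i+a_i)$, that is, when $(c_i-\lambda)m_i=\lambda a_i$. With unit setups and an integer rate, every $m_i$ must then divide $\lambda$. We therefore show that, under H, Subset Sum restricted to divisors of one number $L$ still requires time $L^{1-o(1)}$. Wojtczak [16] proves that Subset Sum with rational data is strongly NP-complete by storing equations in prime denominators. We use that device too, but we need all numerators to be 1 and the common denominator to be only $2^{N+o(N)}$.

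Section 2 records the upper bound. Section 3 proves the lower bound for unit fractions, and Section 4 transfers it to $P$. Section 5 gives an unconditional example for dynamic programming with bounds. Some remarks follow in Section 6.

## 2 Dynamic programming for problem *P*

We count arithmetic operations at unit cost. The first two bounds below use known techniques [10, 12], and the third is a simple proximity argument in the manner of [6]. We include them to show that the lower bound is attained.

**Theorem 1** *Problem $P$ can be solved in $O(n^2\min\{\max\{A,M\},MC,AC\})$ time. Hence $P(\alpha,\gamma,\mu)$ can be solved in $O(n^2T^\varphi)$ time.*

**Proof.** Delete the items with $c_i=0$ or $m_i=0$. We may assume $b<n(A+M)$, since otherwise everything fits.

*First bound.* Let $z_i(w)$ be the largest contribution of the first $i$ items using exactly $w$ units of capacity, where unused items are not set up. Then

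$$z_i(w)=\max\Big\{z_{i-1}(w),\ c_i(w-a_i)+\max_{w-a_i-m_i\le w'<w-a_i}\big(z_{i-1}(w')-c_iw'\big)\Big\}.\tag{1}$$

The inner maximum is over a sliding window. With a double-ended queue, a stage therefore takes time linear in the lengths of its two tables. The total time is $O(nb)=O(n^2\max\{A,M\})$.

*Second bound.* The least capacity $b_i(v)$ giving contribution exactly $v\le nMC$ satisfies

$$b_i(v)=\min\Big\{b_{i-1}(v),\ a_i+\min_{1\le x\le m_i}\big(b_{i-1}(v-c_ix)+x\big)\Big\}.$$

This is a sliding window within each residue class modulo $c_i$, so the time is $O(n^2MC)$.

*Third bound.* If $\sum_i m_i\le b$, put $c^*=0$. Otherwise define $c^*$ by $\sum_{c_i>c^*}m_i\le b<\sum_{c_i\ge c^*}m_i$. Let $I_+$, $I_0$ and $I_-$ hold the items with $c_i$ above, equal to and below $c^*$. When setups are ignored, the greedy packing has value

$$U=c^*b+\sum_{i\in I_+}(c_i-c^*)m_i .$$

Removing $nA$ of its copies, or all of them if there are fewer, makes room for the setups. So the optimum of $P$ is at least $U-\Delta$, where $\Delta=nAC$. Every feasible solution satisfies

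$$U-z=c^*\Big(b-\sum_i x_i\Big)+\sum_{i\in I_+}(c_i-c^*)(m_i-x_i)+\sum_{i\in I_-}(c^*-c_i)x_i .$$

Hence an optimal solution has $\sum_{I_+}(m_i-x_i)+\sum_{I_-}x_i\le\Delta$. The capacity it spends on any $I\subseteq I_+\cup I_-$ is thus within $2\Delta$ of $\sum_{I\cap I_+}m_i$. We run (1) on $I_+\cup I_-$, keeping only these $4\Delta+1$ entries at each stage. This gives a final table $z(w)$ in $O(n\Delta)$ time.

For $0\le s\le nA$, let $F(s)$ be the largest value of $\sum m_i$ over subsets of $I_0$ with total setup at most $s$. The 0-1 knapsack recursion computes $F$ in $O(n^2A)$ time. The number of copies from $I_0$ that fit into capacity $r\ge0$ is $G(r)=\max_s\min\{F(s),r-s\}$. The point at which $F(s)$ crosses $r-s$ is monotone in $r$, so one sweep gives all the values of $G$ that are needed. The optimum of $P$ is $\max_{w\le b}\{z(w)+c^*G(b-w)\}$. ∎

## 3 Complexity analysis of a problem on unit fractions

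Consider the following problem.

$(UF)$ Given positive integers $d_1,\dots,d_n$, not necessarily distinct, and a rational $t$, is there an index set $S$ with $\sum_{i\in S}1/d_i=t$?

Throughout, $L$ is the least common multiple of the $d_i$, and $D=\max\{2,n,d_1,\dots,d_n\}$. After multiplication by $L$, the usual recursion solves $UF$ in $O(n^2L)$ time.

We first construct a small number whose divisors meet many prescribed residue classes. The proof is the second moment argument of Erdős and Rényi [7], applied to several groups at once.

**Lemma 1** *Let $\Pi$ be squarefree, let $\pi_1,\dots,\pi_n$ divide $\Pi$, and let $\xi_i$ be a unit modulo $\pi_i$. Put $Y=\max\{n,\pi_1,\dots,\pi_n\}$, $k=\lceil2\log_2Y\rceil+3$ and $Z=4kY^2$. Suppose that $k\sum_{p\mid\Pi}1/p\le1/4$, the sum being over primes. Then there are $g_1,\dots,g_k\in\{1,\dots,Z\}$ such that, for each $i$, the product of some subfamily is congruent to $\xi_i$ modulo $\pi_i$.*

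**Proof.** Draw the $g_j$ independently and uniformly. The probability that one of them shares a factor with $\Pi$ is at most $1/4$. Let $E_i$ be the event that all $g_j$ are units modulo $\pi_i$ and no subfamily has product $\xi_i$.

Suppose first that the residues modulo $\pi_i$ are exactly uniform. Conditional on being units, they are independent uniform elements of an abelian group of order at most $Y$. The $2^k-1$ products over nonempty subfamilies are then uniform. They are also pairwise independent, because one of any two distinct subfamilies has a member that the other lacks. Chebyshev's inequality gives

$$\Pr(E_i)\le \frac{Y}{2^k-1}\le\frac1{4Y}.$$

The true joint distribution of the residues is within total variation distance $kY/Z=1/(4Y)$ of the uniform one. Thus $\Pr(E_i)\le1/(2Y)$, and the total probability of failure is at most $1/4+n/(2Y)<1$. ∎

The first step of the next proof is Schuler's width reduction [14], applied to Max-SAT as in [13]. The second step checks consistency by Behrend's convexity argument [2], following its use in [1].

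**Theorem 2** *Given an integer $q$ and a formula with $N$ variables and at most $2^{N^{1/11}}$ clauses, one can construct in deterministic time $2^{O(N^{10/11})}$ a list of instances of $UF$, each with*

$$D\le2^{O(N^{10/11})},\qquad L\le2^{N+O(N^{10/11})},$$

*such that some instance has a solution if and only if some assignment satisfies at least $q$ clauses. Consequently, under H, no algorithm solves $UF$ in time $L^{1-\varepsilon}D^{O(1)}$ for any $\varepsilon>0$.*

**Proof.** By adding $O(N^{10/11})$ unused variables, we may assume that $N=\ell^{11}$ for an integer $\ell$ and that there are at most $2^\ell$ clauses. We may also assume that $\ell$ is large and that no variable occurs twice in a clause.

*Step 1: short clauses.* If a clause has more than $\ell^2$ literals, branch on its first $\ell^2$ literals.

- In the first branch, delete the other literals of this clause.
- In the second branch, make these $\ell^2$ literals false and simplify the formula, lowering $q$ by the number of clauses that become satisfied. The fixed variables are kept as unused ones.

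The original answer is yes if and only if it is yes in one of the branches. A path in the resulting tree takes at most $2^\ell$ first branches and at most $\ell^9$ second branches. There are therefore at most $(2^\ell+\ell^9+1)^{\ell^9}=2^{O(\ell^{10})}$ leaves.

We treat each leaf separately and try all sufficient numbers of satisfied clauses. It remains to ask whether *exactly* $q$ of $h\le2^\ell$ clauses can be satisfied, where $0\le q\le h$ and each clause has at most $\ell^2$ literals.

*Step 2: a sparse system of equations.* Divide the variables into $\ell^8$ blocks of size $\ell^3$. Identify an assignment of a block with a vector $u\in\{0,\dots,2^{\ell^2}-1\}^\ell$. Let $h_j$ be the number of clauses that meet block $j$. We introduce two kinds of columns.

- There is a *block column* $(j,u)$ for each block $j$ and vector $u$.
- There is a *clause column* for each clause and each way of assigning vectors $u_j$ to all the blocks $j$ that the clause meets. We say that the column *involves* these blocks.

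The number of columns is $n\le\ell^82^{\ell^3}+2^{\ell+\ell^5}$. We impose the following conditions on a set $S$ of columns.

1. $|S|=\ell^8+h$.
2. For each $j$, the set $S$ has exactly one block column of $j$ and exactly $h_j$ clause columns involving $j$.
3. For each $j$, the sum of $u_j$ over the clause columns of $S$ involving $j$ equals $h_j\sum_{(j,u)\in S}u$.
4. For each $j$, the sum of $\|u_j\|^2$ over the same columns equals $h_j\sum_{(j,u)\in S}\|u\|^2$, where the norm is Euclidean.
5. Exactly $q$ clause columns of $S$ satisfy their clauses.

If an assignment satisfies exactly $q$ clauses, the columns that agree with it meet these conditions. Conversely, let $S$ meet them. Its block columns define an assignment. If $(j,u)\in S$, then conditions 2–4 give

$$\sum\|u_j-u\|^2=h_j\|u\|^2-2h_j\|u\|^2+h_j\|u\|^2=0,$$

where the sum is over the clause columns of $S$ involving $j$. So every column of $S$ agrees with the assignment. Each clause has just one agreeing column, and $S$ has $h$ clause columns by conditions 1 and 2. Thus $S$ holds the agreeing column of every clause. By condition 5, the assignment satisfies exactly $q$ clauses.

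*Step 3: congruences.* Write the conditions as scalar equations $\sum_{i\in S}v_{ri}=t_r$, indexed by $r$, with $t_r=0$ in conditions 3 and 4. Give each equation its own prime $p_r\in(X,2X]$, where

$$X=\begin{cases}2^{2\ell^5}&\text{for condition 1,}\\ 2^{2\ell^2+3\ell}&\text{for condition 4,}\\ 2^{\ell^2+3\ell}&\text{otherwise.}\end{cases}$$

There are $O(\ell^9)$ equations. By the prime number theorem, enough distinct primes exist, and trial division finds them in time $2^{O(\ell^5)}$.

We claim that $S$ solves all the equations if it solves each one modulo its prime. Both sides of condition 1 lie between 0 and $n$, which is less than its prime. So condition 1 holds exactly, and $|S|\le2^{\ell+1}$. The coefficients have absolute value at most $\ell2^{2\ell^2+\ell}$ in condition 4 and at most $2^{\ell^2+\ell}$ elsewhere. The remaining right-hand sides are at most $2^\ell$. Hence the two sides of each remaining equation differ by less than its prime, which proves the claim. These bounds also show that $p_r\mid v_{ri}$ only if $v_{ri}=0$.

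Let $\Pi$ be the product of all the $p_r$, and let $\pi_i$ be the product of those with $v_{ri}\ne0$. The primes belonging to one block have a product whose binary logarithm is at most

$$(\ell+2)(\ell^2+3\ell+1)+(2\ell^2+3\ell+1)=\ell^3+O(\ell^2).$$

Only the equations of conditions 1 and 5 belong to no block, and a column concerns at most $\ell^2$ blocks. Therefore

$$\Pi\le2^{N+O(\ell^{10})},\qquad \pi_i\le2^{O(\ell^5)},\qquad \sum_r1/p_r=O(\ell^92^{-\ell^2}).$$

*Step 4: unit fractions.* By the Chinese remainder theorem, there is a unit $\xi_i$ modulo $\pi_i$ such that

$$(\Pi/\pi_i)\,\xi_i\equiv v_{ri}\pmod{p_r}\qquad\text{for all }p_r\mid\pi_i .$$

Lemma 1 applies, with $k=O(\ell^5)$ and $Z=2^{O(\ell^5)}$. Exhaustive search finds the $g_j$ and the required subfamilies in time $2^{O(\ell^{10})}$. Let $Q=g_1\cdots g_k\le2^{O(\ell^{10})}$, and let $Q_i$ be the product of the subfamily found for $\xi_i$. Put

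$$\omega_i=(\Pi/\pi_i)\,Q_i .$$

Then $\omega_i$ divides $\Pi Q$. Also $\omega_i\equiv v_{ri}\pmod{p_r}$ for every $r$, since both sides vanish when $p_r\nmid\pi_i$.

Choose $\tau\in[0,\Pi)$ with $\tau\equiv t_r\pmod{p_r}$ for all $r$. By Step 3, the set $S$ solves the system if and only if $\sum_{i\in S}\omega_i=\tau+j\Pi$ for some $j\in\{0,\dots,nQ\}$. For each such $j$, we output the instance

$$d_i=\frac{\Pi Q}{\omega_i}=\frac{\pi_iQ}{Q_i}\quad(i=1,\dots,n),\qquad t=\frac{\tau+j\Pi}{\Pi Q}.$$

Here $D\le2^{O(\ell^{10})}$, and $L$ divides $\Pi Q\le2^{N+O(\ell^{10})}$. The total time is $2^{O(\ell^{10})}$. ∎

## 4 Complexity analysis of problem *P*

Call $w_i=m_i+a_i$ the *weight* of item $i$, and write $w(S)=\sum_{i\in S}w_i$. An instance of $P$ has *common rate* $\lambda>0$ if $a_i,m_i\ge1$ and $c_im_i=\lambda w_i$ for all $i$.

**Lemma 2** *In an instance with common rate $\lambda$, every packing contributes at most $\lambda$ times the capacity it uses. The optimum equals $\lambda b$ if and only if $w(S)=b$ for some $S$.*

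**Proof.** We have $c_i-\lambda=\lambda a_i/m_i$. For an item that is set up, it follows that

$$\lambda(x_i+a_i)-c_ix_i=\lambda a_i(1-x_i/m_i)\ge0,$$

with equality only if $x_i=m_i$. So the value $\lambda b$ is reached exactly when the knapsack is full and every item that is set up is packed completely. ∎

Call such an instance *exact* if its optimum is $\lambda b$. Items heavier than $b$ can be deleted without affecting this property.

Fix an instance of $UF$. We may assume that $0<t\le n$ and that $tL$ is an integer, since otherwise the answer is immediate. Let $L=L_1L_2$ with $L_1$ and $L_2$ coprime, and write $d_i=e_if_i$ with $e_i\mid L_1$ and $f_i\mid L_2$.

We give four constructions. Each produces $n$ items with a common rate, together with a list of capacities. *The instance of $UF$ has a solution if and only if one of the capacities gives an exact instance.* Since $L\le D^D$, all numbers have $D^{O(1)}$ bits, and each construction takes $D^{O(1)}$ time.

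### Special cases

*(a) Unit contributions.* Put $c_i=1$, $m_i=a_i=2L/d_i$ and $b=4tL$. The rate is $1/2$ and $w_i=4L/d_i$, so the equivalence follows from Lemma 2. This is the encoding used in Theorem 1 of [15].

*(b) Large setups.* Put

$$c_i=2L_1/e_i,\qquad m_i=L_2/f_i,\qquad a_i=(c_i-1)m_i,\qquad b=2tL .$$

The rate is 1 and $w_i=2L/d_i$, so Lemma 2 applies again.

*(c) Unit setups.* Put $K=n+2$, $\lambda=KL$ and

$$a_i=1,\qquad m_i=\lambda/d_i,\qquad c_i=\lambda+d_i .$$

Then $c_im_i=\lambda(m_i+1)$ and $w(S)=\lambda\sum_{i\in S}1/d_i+|S|$. The first term is a multiple of $K$ and the second is less than $K$, so $w(S)$ determines both. The capacities $b=\lambda t+a$, for $a=0,\dots,n$, therefore have the required property.

### Setups and contributions together

*(d) Large numbers of copies.* To obtain the product $AC$, the factor $L_2$ must be carried by the setups and the factor $L_1$ by the contributions. We separate them by partial fractions.

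Choose $s_i\in\{1,\dots,f_i\}$ with $s_ie_i\equiv1\pmod{f_i}$, and put $r_i=(s_ie_i-1)/f_i$. Then $0\le r_i<e_i$ and

$$\frac1{d_i}=\frac{s_i}{f_i}-\frac{r_i}{e_i}.$$

Let $B=(n+1)L_2$, and define the setups by

$$a_i=d_i\Big(B\,\frac{s_i}{f_i}-\frac{r_i}{e_i}\Big)=1+(B-1)s_ie_i .$$

Thus $B\le a_i\le Bd_i$. Although the setups may be large, they have few subset sums. Each such sum lies in

$$\mathcal A=\{\,j+(B-1)j' : 0\le j\le n,\ 0\le j'\le nD\,\},$$

where $j$ and $j'$ are integers. This set has $D^{O(1)}$ elements of $D^{O(1)}$ bits, so its nonzero differences have $D^{O(1)}$ prime factors altogether. Let $K$ be the least prime greater than $|\mathcal A|$ that divides none of these differences. Then $K\le D^{O(1)}$, and the elements of $\mathcal A$ are distinct modulo $K$. Put

$$\lambda=KL_1,\qquad c_i=\lambda+d_i,\qquad m_i=\frac{\lambda a_i}{d_i}=KL_1\Big(B\,\frac{s_i}{f_i}-\frac{r_i}{e_i}\Big).$$

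As $f_i\mid B$ and $e_i\mid L_1$, each $m_i$ is a positive multiple of $K$. Moreover $c_im_i=\lambda m_i+\lambda a_i$, so the common rate is $\lambda$.

Call a pair $(\sigma,\rho)$ *admissible* if $L_2\sigma$ and $L_1\rho$ are integers and $0\le\rho\le n$. For any $S$, the sums $\sigma(S)=\sum_{i\in S}s_i/f_i$ and $\rho(S)=\sum_{i\in S}r_i/e_i$ form an admissible pair, and

$$\sum_{i\in S}\frac1{d_i}=\sigma(S)-\rho(S),\qquad w(S)=\lambda\big(B\sigma(S)-\rho(S)\big)+\sum_{i\in S}a_i.\tag{2}$$

For an admissible pair and $a\in\mathcal A$, the number $\lambda(B\sigma-\rho)+a$ determines $a$, $\sigma$ and $\rho$. Indeed, its residue modulo $K$ determines $a$, and hence $B\sigma-\rho$. This determines the pair, because $B\sigma$ is a multiple of $n+1$ and $0\le\rho\le n$.

The admissible pairs with $\sigma-\rho=t$ are given by $\rho=j/L_1$, where $0\le j\le nL_1$ and $tL+jL_2\equiv0\pmod{L_1}$. There are at most $n+1$ of them, and Euclid's algorithm finds them. We list the capacities

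$$b=\lambda(B\sigma-\rho)+a$$

for all these pairs and all $a\in\mathcal A$. They are positive, since $B\sigma-\rho=Bt+(B-1)\rho$. By (2) and the uniqueness just proved, $w(S)$ is on this list if and only if $\sum_{i\in S}1/d_i=t$.

**Table 1** Upper bounds on the parameters in the four constructions

| construction | $A$ | $C$ | $M$ |
|---|---|---|---|
| (a) | $2L$ | $1$ | $2L$ |
| (b) | $2L$ | $2L_1$ | $L_2$ |
| (c) | $1$ | $D^{O(1)}L$ | $D^{O(1)}L$ |
| (d) | $D^{O(1)}L_2$ | $D^{O(1)}L_1$ | $D^{O(1)}L$ |

### Lower bound

**Theorem 3** *Fix rationals $\alpha,\gamma,\mu\ge0$ and a number $\varepsilon$ with $0<\varepsilon<\varphi$. If $P(\alpha,\gamma,\mu)$ can be solved in time $T^{\varphi-\varepsilon}n^{O(1)}$, then Max-SAT with $N$ variables and at most $2^{N^{1/11}}$ clauses can be solved in time $2^{(1-\varepsilon/\varphi)N+O(N^{10/11})}$. Hence, under H, the exponent $\varphi$ in Theorem 1 is optimal.*

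**Proof.** Take an instance of $UF$, and put $\theta=\min\{\alpha,\mu\}/\varphi$. If $\theta\ge1$, use construction (a).

Suppose that $\theta<1$. The definition of $\varphi$ gives

$$\max\{\alpha,\mu\}\ge\varphi,\qquad \gamma\ge(1-\theta)\varphi>0 .$$

Each prime power in the factorization of $L$ divides some $d_i$, so it is at most $D$. Multiply these prime powers in any order, stopping just before the product would exceed $L^\theta$, and call the result $L_2$. This gives a coprime factorization with

$$L_2\le L^\theta,\qquad L_1\le DL^{1-\theta}.$$

Use (b) if $\mu<\alpha$, use (c) if $0=\alpha<\mu$, and use (d) if $0<\alpha<\mu$. The case $\alpha=\mu$ cannot occur when $\theta<1$.

Table 1 shows in every case that a parameter with exponent 0 equals 1, and that a parameter with exponent $\eta>0$ is at most $D^{O(1)}L^{\eta/\varphi}$. The instances therefore belong to $P(\alpha,\gamma,\mu)$ with

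$$T=D^{O(1)}L^{1/\varphi},\tag{3}$$

where the constant depends only on $\alpha$, $\gamma$ and $\mu$. Solve the $D^{O(1)}$ instances and compare each optimum with $\lambda b$. This decides $UF$ in time $L^{1-\varepsilon/\varphi}D^{O(1)}$, and Theorem 2 completes the proof. ∎

The triples $(0,1,1)$, $(1,1,2)$ and $(2,1,1)$ give the following consequences.

**Corollary 1** *Under H, for every $\varepsilon>0$:*

*(i) problem $P$ with $a_i=1$ for all $i$ cannot be solved in time $(C+M)^{1-\varepsilon}n^{O(1)}$;*

*(ii) problem $P$ cannot be solved in time $(A+C)^{2-\varepsilon}n^{O(1)}$;*

*(iii) problem $P$ cannot be solved in time $(M+C)^{2-\varepsilon}n^{O(1)}$.*

## 5 Hard instances for dominance and *LP* bounds

The same constructions give an unconditional result for a natural combination of the recursion and the *LP* bound of [15]. Such a method processes the items in some fixed order. At stage $k$ it stores packings of the first $k$ items, one for each capacity used. It discards a packing in only two situations.

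- The packing is *dominated*: another packing of these items is at least as good in both capacity and contribution, and better in one.
- Its *LP bound* is less than $z^*+1$, where $z^*$ is the optimal value. The bound is the contribution of the packing plus the value of the *LP* relaxation for the remaining items and capacity.

We allow $z^*$ to be known in advance. As in the examples of Jeroslow [8] and Chvátal [5], the capacity is chosen so that it cannot be filled exactly by whole items.

**Theorem 4** *Fix rationals $\alpha,\gamma,\mu\ge0$ with $\varphi>0$. For arbitrarily large $T$, there is an instance of $P(\alpha,\gamma,\mu)$ with $(\log T)^{O(1)}$ items that has the following property. For every order of the items, some stage has at least $T^{\varphi-o(1)}$ undominated packings that use different capacities and have LP bound at least $z^*+1$.*

**Proof.** Let $X$ be a large integer, and let the $d_i$ consist of $X^5$ repetitions of each prime $p\le X$. Then $L=e^{(1+o(1))X}$ and $D\le X^6$. Build the items as in the proof of Theorem 3; they do not depend on $t$. By (3), we have $L=T^{\varphi-o(1)}$ and $n=(\log T)^{O(1)}$.

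Let $w_{\min}$ and $w_{\max}$ be the extreme weights. In all four constructions, $w_{\max}\le X^2w_{\min}$, and $w(S)$ determines $\sum_{i\in S}1/d_i$. Furthermore, any $w_{\min}$ consecutive integers include a value $b$ that is not of the form $w(S)$ and for which $\lambda b$ is an integer. In (a), take $b\equiv2\pmod4$. In (b), take $b$ odd. In (c) and (d), take a residue modulo $K$ that no sum of setups attains.

A *base* is a set containing exactly $p-1$ items with $d_i=p$ for each prime $p\le X$. Its subsets give at least $L$ different sums of fractions, and so at least $L$ different weights. All bases have the same weight $W_0\le X^2w_{\max}$. Put

$$W_1=W_0+w_{\max}\le2X^4w_{\min}.$$

The total weight $W$ is at least $X^5w_{\min}$, so we can choose $b$ as above in $[W_1,W-W_1]$. By Lemma 2, $z^*\le\lambda b-1$.

Given an order, let $k$ be the largest index such that the items after $k$ weigh at least $W_1$. They weigh less than $W_1+w_{\max}$, so there are fewer than $3X^4$ of them. The first $k$ items therefore contain a base. The other items among the first $k$ weigh more than $W-2W_1\ge b-W_1$. Adding these one at a time, we obtain a set $R$ with

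$$b-W_1\le w(R)\le b-W_0 .$$

Pack completely the items of $R$ and of any subset of the base. This gives at least $L$ packings that use different capacities in $[b-W_1,b]$. Each contributes $\lambda$ times its capacity, so it is undominated by Lemma 2. In the *LP* relaxation, the items after $k$ fill the remaining capacity at rate $\lambda$. Each *LP* bound is therefore $\lambda b\ge z^*+1$. ∎

## 6 Concluding remarks

Under Hypothesis H, the best of the three recursions in Section 2 has the optimal exponent for every rational triple $(\alpha,\gamma,\mu)$. In particular, the products $AC$ and $MC$ cannot be replaced by sums, and unit setups do not permit a saving of any fixed power of $C$. The reductions themselves are unconditional: a better exponent at a single triple would give an exponentially faster algorithm for the Max-SAT problem in H. Theorem 4 needs no hypothesis, but it covers only the method described there, and not, for instance, pruning by divisibility.

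We have not determined the best polynomial factor in $n$. We also do not know whether an arbitrary Subset Sum instance with target $b$ can be reduced to the unit setup case with $C\le b^{1+o(1)}n^{O(1)}$.
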